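# Local Constrained Bayesian Optimization with as Many Constraints as Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing polynomial guarantees for high-dimensional constrained Bayesian optimization assume a regularity condition under which descent always leads to feasibility. We remove this condition for the RBF prior and determine how many black-box equality constraints can be handled. With $m$ constraints in $d$ variables, an approximate KKT point can be found from polynomially many noisy evaluations for every $m\le d$. For $m>d$, no feasible point exists. When $m\le d-C\log d$, a Gauss–Newton method with mutually orthogonal steps reaches feasibility in polynomial time from $O(m\log m)$ exact evaluations, and every algorithm needs $(1-o(1))m$. Square systems can be solved with polynomially many evaluations or, by a second algorithm, in quasi-polynomial time. We also show that the regularity condition itself fails with probability tending to one.

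## 1. Introduction

Bayesian optimization (BO) uses a Gaussian process (GP) prior to choose evaluations of expensive functions. Its global guarantees deteriorate exponentially with the dimension. Local methods avoid this cost by seeking stationary points (Müller et al., 2021; Wu et al., 2023).

Constraints add a difficulty, because a stationary point of a penalty function may be far from feasible. Jing et al. (2026) proved a polynomial KKT rate for their method LCBO under a GP prior together with the condition

$$\operatorname{dist}\big(\nabla c(x)^\top c(x),-N_{\mathcal X}(x)\big)\ge\gamma\|c(x)\|\quad\text{for all }x\in\mathcal X,\tag{1}$$

for some $\gamma>0$. Under (1), the constraint violation has no infeasible stationary point. Whether the prior alone makes feasibility tractable was left open. The question is hardest when $m$ is close to $d$. The Jacobian is then nearly singular, and at $m=d$ the feasible points are isolated. This case is a black-box counterpart of Smale's 17th problem over the reals.

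Our contributions are as follows.

- **A sharp threshold.** Polynomially many noisy evaluations suffice to make both KKT residuals small whenever $m\le d$, without any constraint qualification. This range cannot be enlarged.
- **A nearly optimal local algorithm.** For $m\le d-C\log d$, feasibility takes $O(m\log m)$ exact evaluations and polynomial time. The evaluation count is optimal up to the logarithm.
- **Failure of the regularity condition.** At a fixed lengthscale, (1) fails with probability tending to one, even for a single constraint.

We study the problem

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad c(x)=0,\qquad c:\mathbb R^d\to\mathbb R^m.$$

One *evaluation* at a point of $\mathbb R^d$ returns $f$ and all components of $c$, each with independent $\mathcal N(0,\sigma^2)$ noise.

**Remark 1.1.** As in Jing et al. (2026), infeasible points may be evaluated. Running time counts real arithmetic operations.

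## 2. Related Work

**Constrained and local Bayesian optimization.** Constraints have been handled through acquisition functions (Gardner et al., 2014) and trust regions (Eriksson & Poloczek, 2021). Wu et al. (2023) and von Rohr et al. (2026) give stationarity rates for unconstrained local BO. Jing et al. (2026) give constrained rates under (1). Lin et al. (2022) show that a nearly feasible starting point can replace such a condition in penalty methods. We use their observation, and our main task is to find that point.

**Random systems of equations.** Smale's 17th problem is solved over the complex numbers (Beltrán & Pardo, 2009; Lairez, 2017). The closest work to ours is Montanari & Subag (2024). For real Gaussian polynomials of fixed degree, their Hessian descent solves $d-O(\sqrt{d\log d})$ equations in polynomial time. They solve square systems when the maximal degree exceeds $d^2$, where the input is exponentially long. Our first-order method needs only $O(\log d)$ spare variables, also in their fixed-degree model (Remark A.7).

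Orthogonal increments come from Subag (2021), and related GP conditioning is used by Benning & Döring (2026). Second-moment arguments for zeros of random polynomials appear in Wschebor (2005) and Subag (2023). Ours is carried out in a shrinking ball, conditionally on an adaptive trajectory.

## 3. Preliminaries

### 3.1 Gaussian Process Fundamentals

The RBF kernel factors as

$$k(x,x')=e^{-\|x-x'\|^2/2}=e^{-(\|x\|^2+\|x'\|^2)/2}\big(1+\langle x,x'\rangle+\xi(\langle x,x'\rangle)\big),\qquad \xi(q)=e^q-1-q.\tag{2}$$

The three summands correspond to independent parts of the GP: its value at the origin, its gradient there, and its higher-order terms.

### 3.2 Notations and Definitions

We write $\|\cdot\|$ for Euclidean and operator norms, $P_V$ for the projection onto $V$, and $N_{\mathcal X}$ for the normal cone. The Jacobian $\nabla c$ has $m$ rows. For a matrix $J$, $J|_S$ is its restriction to a subspace $S$, and $\varsigma(J)$ is its $m$-th largest singular value. A *standard* Gaussian vector or matrix has i.i.d. $\mathcal N(0,1)$ entries.

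The absolute constants $C,c_0>0$ may change between lines, and $\tilde O$ hides powers of $\log m$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition 3.1 (KKT residuals).** Following Jing et al. (2026),

$$r_s(x,\lambda)=\operatorname{dist}^2\big(\nabla f(x)+\nabla c(x)^\top\lambda,-N_{\mathcal X}(x)\big),\qquad r_f(x)=\|c(x)\|^2.$$

**Definition 3.2 (Good point).** A point $x$ is *good* if $\|c(x)\|\le m^{-20}$ and $\varsigma(\nabla c(x))\ge m^{-4}$. It is *nearly good* if both bounds hold up to a factor of $3$.

## 4. Proposed Algorithm

Algorithm 1 uses $\bar d\in\{m,m+D\}$ coordinates and sets the others to zero. Its radii are $\delta_j=\theta^j$, where $\theta\in(1/2,1)$ is an absolute constant fixed in Lemma A.5. Let $T$ be the least integer with $\delta_T\le m^{-12}$. Let $D\ge 2T+6$ be an even integer of order $\log m$, with a sufficiently large constant.

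> **Algorithm 1: Orthogonal Gauss–Newton**
>
> Set $x_0=0$ and $S_0=\mathbb R^{\bar d}$. For $j=0,\dots,T$:
>
> 1. **Local exploration.** Estimate $c(x_j)$ and $\nabla c(x_j)$ by finite differences, with total error at most $m^{-35}$. Add independent $\mathcal N(0,m^{-60})$ jitter to every entry, giving $\hat v_j$ and $\hat J_j$.
> 2. **Local exploitation.** Compute, to accuracy $m^{-30}$ in value,
> $$y_j\in\arg\min\{\|\hat v_j+\hat J_jy\|:\ y\in S_j,\ \|y\|=\delta_j\}.$$
> 3. Set $x_{j+1}=x_j+y_j$ and $S_{j+1}=S_j\cap y_j^\perp$.

Step 1 uses $\bar d+1$ points, each repeated polynomially often if $\sigma>0$. Step 2 reduces to a singular value decomposition and a scalar equation. All iterates have norm at most $R_0=(1-\theta^2)^{-1/2}$.

The method works for the following reason. At radius $\delta$, about $\kappa=m\delta^2$ singular directions of the Jacobian are too weak for a Newton step, and the residual concentrates there. However, a move into an unused direction adds an independent Gaussian matrix to the Jacobian. This new matrix lets the next step remove a fixed fraction of that residual. Only $O(\log m)$ directions are used up in total.

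## 5. Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Gaussian process prior).** The functions $f,c_1,\dots,c_m$ are independent centered GPs with kernel (2).

**Assumption 5.2 (Domain).** The set $\mathcal X$ is compact and convex, with $[-1,1]^d\subseteq\mathcal X\subseteq B(0,d)$.

### 5.2 Main Results

Both assumptions are in force throughout. Proofs are in Appendix A.

**Theorem 5.3.** *There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,1)$ and $\sigma=0$. In each case below, a randomized algorithm returns $\hat x\in\mathcal X$ with $\|c(\hat x)\|\le\epsilon$, with probability $1-o(1)$ as $m\to\infty$, uniformly in $d$ and $\epsilon$.*

*(a) If $d\ge m+C_0\log m$, it uses $O(m\log m+\log(1/\epsilon))$ evaluations and polynomial time.*

*(b) If $d\ge m$, it uses $m^{O(1)}+O(\log(1/\epsilon))$ evaluations.*

*(c) If $d\ge m$, it uses $m^{O(\log m)}\log(2/\epsilon)$ evaluations and time.*

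*For $\sigma>0$ the same holds with all costs multiplied by $\operatorname{poly}(m,\sigma,1/\epsilon)$.*

**Corollary 5.4.** *For every $1\le m\le d$, an algorithm using $\operatorname{poly}(d,\sigma,1/\epsilon)$ evaluations returns $\hat x\in\mathcal X$ and $\hat\lambda$ with*

$$r_s(\hat x,\hat\lambda)\le\epsilon,\qquad r_f(\hat x)\le\epsilon,$$

*with probability $1-o(1)$ as $d\to\infty$. It runs in polynomial time if $m\le d-C_0\log d$.*

The range of $m$ is optimal, and the count in (a) is optimal up to a logarithm.

**Theorem 5.5.** *If $m>d$, then almost surely $c$ has no zero. For any $d$ and $n<m$, the output of any algorithm making $n$ exact evaluations satisfies*

$$\|c(\hat x)\|\ge\sqrt m-\sqrt{n+1}-\tau$$

*with probability at least $1-e^{-\tau^2/2}$.*

**Proposition 5.6.** *Let $1\le m\le d$. With probability $1-o(1)$ as $d\to\infty$, condition (1) fails for every $\gamma>0$.*

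**Remark 5.7.** Part (b) uses exhaustive search on a polynomial surrogate, and its exponent is large. We do not prove polynomial running time for $d-C_0\log d<m\le d$. The multiplier in Corollary 5.4 may grow as $\epsilon\to0$. Proposition 5.6 concerns the hypothesis (1) and does not assert that LCBO itself fails.

## 6. Conclusion

Under the RBF prior, constrained BO has polynomial evaluation complexity for every $m\le d$. With logarithmically many spare variables, feasibility costs only logarithmically many Jacobians. Polynomial running time for square systems and the extension to Matérn priors remain open.

## A. Proofs of the Main Theorems and Corollary

Throughout Sections A.1–A.3, $m$ is sufficiently large.

### A.1 Properties of the Gaussian Process and its Jacobian

We use three facts about Gaussian matrices.

**(G1)** (Davidson & Szarek, 2001.) Consider a standard $p\times q$ matrix with $p\ge q$. Its least singular value is at least $\sqrt p-\sqrt q-\tau$, and its norm is at most $\sqrt p+\sqrt q+\tau$. Each bound fails with probability at most $e^{-\tau^2/2}$.

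**(G2)** (Szarek, 1991.) The $i$-th smallest singular value of a standard $m\times m$ matrix lies in $[c_0i/\sqrt m,\ Ci/\sqrt m]$ with probability at least $1-Ce^{-c_0i^2}$, for $i\le m/2$. With (G1), these bounds hold simultaneously for all $\log m\le i\le m$, except with probability $Ce^{-c_0\log^2m}$.

**(G3)** Suppose an $m\times m$ matrix has independent Gaussian entries with arbitrary means and variances at least $\tau^2$. Then $\mathbb P(\varsigma\le\epsilon)\le m^{3/2}\epsilon/\tau$. Indeed, $\varsigma\le\epsilon$ forces some column to lie within $\sqrt m\,\epsilon$ of the span of the others.

**Lemma A.1.** *Fix $p$, and consider $(f,c)$ in $n\ge m$ variables with $n$ large. With probability at least $1-e^{-n}$, its derivatives of orders $0,\dots,p$ have operator norm at most $n$ on $B(0,2n)$.*

*Proof.* Each norm is the supremum of a Gaussian process indexed by the ball and at most $p+1$ unit spheres. Directional derivatives of a fixed order have variance bounded independently of $n$. Hence the variance of this process and the Lipschitz constant of its canonical metric are $O_p(1)$. Dudley's bound gives an expected supremum of $O_p(\sqrt{n\log n})$, and the Borell–TIS inequality completes the proof (Adler & Taylor, 2007). ∎

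Lemma A.1 shows that Step 1 attains its accuracy with inverse-polynomial spacing. Given the field, the output of Step 1 is then within $m^{-5}$ in total variation of the exact value and Jacobian plus jitter. There are $O(\log m)$ steps, so we analyze this idealized version at a cost of $o(1)$ in probability.

Write

$$U_j=S_j^\perp,\qquad v_j=c(x_j),\qquad J_j=\nabla c(x_j)|_{S_j},\qquad e_j=v_j+J_jy_j.$$

W.h.p. every $y_j$ minimizes $\|v_j+J_jy\|$ on its sphere to within $m^{-28}$. Let $\mathcal F_j$ be generated by the algorithm's history through the choice of $y_j$, together with $c$ and $\nabla c$ on all of $U_j$. The next two lemmas hold for any deterministic radii in $(0,1]$.

**Lemma A.2.** *For $x\in U_j$ and $y\in S_j$,*

$$c(x+y)=e^{-\|y\|^2/2}\big(c(x)+\nabla c(x)y+\mathcal R_j(x,y)\big),\tag{3}$$

*where, given $\mathcal F_j$, the components of $\mathcal R_j$ are independent centered GPs with covariance $k(x,x')\xi(\langle y,y'\rangle)$. Moreover,*

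$$v_{j+1}=\alpha_j(e_j+b_jg_j),\qquad J_{j+1}=\alpha_j\big(J_j|_{S_{j+1}}+a_jG_j\big),\tag{4}$$

*where $g_j$ and $G_j$ are independent and standard given $\mathcal F_j$, and*

$$a_j^2=e^{\delta_j^2}-1,\qquad b_j^2=\xi(\delta_j^2),\qquad \alpha_j=(1+a_j^2)^{-1/2}.$$

*Proof.* For $j=0$, (3) is the decomposition (2). For the induction step, let $u=y_j/\delta_j$ and write $y=\tau u+z$ with $z\in S_{j+1}$. Putting $q=\langle z,z'\rangle$, we have

$$\xi(\tau\tau'+q)=\xi(\tau\tau')+(e^{\tau\tau'}-1)q+e^{\tau\tau'}\xi(q).$$

This splits $\mathcal R_j$ into independent parts of degree $0$, $1$ and at least $2$ in $z$. Revealing $c$ and $\nabla c$ on $U_{j+1}$ reveals exactly the first two parts. Evaluating them at $x=x_j$, $\tau=\delta_j$ gives (4). The third part, multiplied by $e^{-\tau^2/2}$, is $\mathcal R_{j+1}$. ∎

Note that $\delta_j^2/2\le a_j^2\le2\delta_j^2$ and $b_j\le\delta_j^2$.

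**Lemma A.3.** *There are standard $m\times\bar d$ matrices $\tilde J_j$ with $\tilde J_j|_{S_j}=J_j$. W.h.p. the following hold for all $j\le T+1$, all subspaces $S$ of codimension at most $D/2$, and $J=\tilde J_j|_S$.*

*(i) For $i\ge D$, the $i$-th smallest eigenvalue of $JJ^\top$ is at least $c_0i^2/m$. Consequently, for every $\mu>0$,*

$$\operatorname{tr}\big[\mu(JJ^\top+\mu)^{-1}\big]\le C(D+\sqrt{\mu m}).$$

*(ii) For $D\le\kappa\le m$, $S$ contains a subspace of dimension at least $\kappa/2$ on which $\|J\|\le C\kappa/\sqrt m$. If $\bar d=m+D$, then also $\dim\ker J\ge D/2$.*

*Proof.* Extend $G_j$ to $\tilde G_j$ by independent Gaussians on $U_{j+1}$. Given the past, $\tilde G_j$ is standard. Set $\tilde J_0=J_0$ and $\tilde J_{j+1}=\alpha_j(\tilde J_j+a_j\tilde G_j)$. These matrices are standard because $\alpha_j^2(1+a_j^2)=1$.

Apply (G2) to the first $m$ columns of each $\tilde J_j$. Adding columns increases the matrix $JJ^\top$, and restricting to $S$ changes it by rank at most $D/2$. Interlacing gives the eigenvalue bound in (i), and summing over $i$ gives the trace bound. For (ii), intersect $S$ with the span of the bottom $\lceil\kappa\rceil$ right singular vectors of the square block, or with $\ker\tilde J_j$. ∎

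### A.2 Technical Lemmas

**Lemma A.4.** *Suppose there are at most $2m$ variables and the bounds of Lemma A.1 hold near a nearly good point $x$. Then $O(m+\log(1/\epsilon))$ exact evaluations find a point within $m^{-14}$ of $x$ at which $\|c\|\le\epsilon$.*

*Proof.* Assume $\epsilon\le m^{-20}$ without loss of generality. Estimate $\nabla c(x)$ by $\hat J$ with error $m^{-10}$, so that $\|\hat J^+\|\le4m^4$. On $B(x,m^{-14})$ we have $\|\nabla c-\hat J\|\le2m^{-10}$. Since $\hat J\hat J^+=I$, each update $z\leftarrow z-\hat J^+c(z)$ multiplies $\|c(z)\|$ by at most $8m^{-6}$. The total displacement is $O(m^{-16})$, so the iterates stay in the ball. ∎

With noise, the same proof applies after averaging each value of $c$ to accuracy $\epsilon/4$.

We need two elementary observations. First, let $K$ be any matrix, and set $L=\mu(KK^\top+\mu)^{-1}$ and $h=-K^\top(KK^\top+\mu)^{-1}z$. Then

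$$z+Kh=Lz,\qquad \|Lz\|^2+\mu\|h\|^2=z^\top Lz.\tag{5}$$

Second, if $\|y\|\le\delta$ and $u$ is a unit vector, there is $y'=y+\tau u$ with $\|y'\|=\delta$ and

$$\|v+Jy'\|^2\le\|v+Jy\|^2+4\delta^2\|Ju\|^2.\tag{6}$$

Indeed, the equation $\|y+\tau u\|=\delta$ has a root in each of $[-2\delta,0]$ and $[0,2\delta]$. One of them makes the cross term nonpositive.

**Lemma A.5 (Descent).** *Let $\kappa_j=\max\{m\delta_j^2,D\}$ and $\Gamma_j=\delta_j^2\sqrt{\kappa_j}$. There are absolute constants $A$ and $\theta$ such that w.h.p.*

$$\|e_j\|\le A\Gamma_j$$

*for all $j\le T$ if $\bar d=m+D$, and for all $j$ with $m\delta_j^2\ge D$ if $\bar d=m$.*

*Proof.* Initially $\|e_0\|\le\|v_0\|+\|J_0\|\le5\sqrt m=5\Gamma_0$. Assume the bound at step $j$ and drop that index. Put $S=S_{j+1}$ and $J=J_j|_S$, and write $e=\|e\|\hat e$ with $\hat e$ a unit vector. We construct a candidate for the next step. The constants $C$ below do not depend on $A$ or $\theta$.

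*Reducing the old residual.* By Lemma A.3(ii), we can choose an $\mathcal F_j$-measurable subspace $V\subset S$ with

$$\dim V\ge\kappa/3,\qquad \|J|_V\|\le C\delta\sqrt\kappa,\qquad JV\perp\hat e.$$

Set

$$\zeta=P_VG^\top\hat e,\qquad u=-\zeta/\|\zeta\|,\qquad \tau=\min\{\delta/4,\ \|e\|/(a\|\zeta\|)\}.$$

Then $e+bg+(J+aG)\tau u=w+z$, where

$$w=(\|e\|-a\tau\|\zeta\|)\hat e+\tau Ju,\qquad z=bg+a\tau(I-\hat e\hat e^\top)Gu.$$

Except with probability $e^{-c_0\kappa}$, we have $\|\zeta\|\ge\sqrt\kappa/2$, and so $a\delta\|\zeta\|/4\ge\Gamma/12$. The two terms of $w$ are orthogonal, which gives

$$\|w\|^2\le\Gamma^2\big((A-\tfrac1{12})^2+C\big).$$

*Cancelling the new noise.* Apply (5) with $K=(J+aG)|_{S\cap u^\perp}$ and $\mu=B^2\delta^2\kappa$, where $B\ge1$. Since $m\delta^2\le\kappa$, Lemma A.3(i) gives $\operatorname{tr}L\le CB\kappa$.

Condition on $\mathcal F_j$, $G^\top\hat e$ and $K$. This fixes $w$ and $L$, while $z$ remains a centered Gaussian with covariance at most $2\delta^4I$. Since $\|L\|\le1$, Gaussian tail bounds give, except with probability $2e^{-c_0\kappa}$,

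$$z^\top Lz\le CB\Gamma^2,\qquad 2\langle w,Lz\rangle\le\Gamma\|w\|/12.$$

By (5), $\|h\|^2\le C\delta^2/B$. Fix the absolute constant $B$ so that $\|h\|\le\delta/4$. Then $\|\tau u+h\|\le\delta/2\le\delta_{j+1}$, and (4) gives

$$\|v_{j+1}+J_{j+1}(\tau u+h)\|^2\le\|w+Lz\|^2\le\Gamma^2\big(A^2-A/12+C\big).$$

*Closing the induction.* Lemma A.3(ii) provides a unit vector in $S$ on which $J_{j+1}$ has norm at most $C\delta\sqrt\kappa$. By (6), we may extend the candidate to length exactly $\delta_{j+1}$, changing only $C$. Take $A=\max\{5,24C\}$ and $\theta^3=1-1/(96A)$. Then

$$\|e_{j+1}\|\le(A-\tfrac1{48})\Gamma_j+m^{-28}\le A\theta^3\Gamma_j\le A\Gamma_{j+1}.$$

The failure probabilities sum to at most $3Te^{-c_0D}+o(1)=o(1)$. ∎

For square systems the descent stops at radius $\tilde O(m^{-1/2})$. The next lemma shows that a good point is then nearby.

**Lemma A.6 (Local existence).** *Let $\bar d=m$, and fix an index $j\le T$ and deterministic radii. Suppose that $\|v_j\|\le m^{-0.8}$ w.h.p. Then w.h.p. there is a good point within $Cm^{-1/8}$ of $x_j$.*

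*Proof.* Drop the index $j$, and condition on $\mathcal F_j$ and $\tilde J$, assuming the conclusions of Lemma A.3. Let $n=\dim S=m-O(\log m)$, and let $\omega$ be the uniform probability measure on the unit sphere of $S$.

**Step 1: a measure on directions.** Put $\mu=\sqrt m$, and let $g\sim\mathcal N(0,(J^\top J+\mu)^{-1})$ be an auxiliary vector in $S$. Lemma A.3, with $\kappa=m^{3/4}$, gives $\mathbb E\|g\|^2\asymp m^{1/4}$. Also $\operatorname{Var}\|g\|^2\le2\mathbb E\|g\|^2/\mu=o(1)$. By pigeonhole, there is $\beta\asymp m^{1/4}$ such that the event

$$\mathcal E=\{\beta\le\|g\|^2\le\beta+m^{-2}\}$$

has probability at least $m^{-2}/4$. Define

$$w(u)=\sqrt\beta Ju,\qquad Z=\int e^{-\|w(u)\|^2/2}\,d\omega(u),\qquad d\nu=Z^{-1}e^{-\|w\|^2/2}\,d\omega.$$

Since $\|J\|^2\le Cm$, the law of $g/\|g\|$ given $\mathcal E$ is within a factor of $2$ of $\nu$.

The covariance of $Jg$ is at most $I$ and has trace $m-O(m^{3/4})$. Therefore the set $\mathcal G=\{u:m/2\le\|w(u)\|^2\le2m\}$ satisfies $\nu(\mathcal G)\ge1-e^{-c_0m}$.

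Writing $\mathbb P(\mathcal E)$ in polar coordinates and using Stirling's formula gives

$$Z\ge e^{-O(\log^2m)}\sqrt{m!}\;\beta^{-m/2}e^{\mu\beta/2}\det(J^\top J+\mu)^{-1/2}.$$

Since $\mu\ge1$, interlacing bounds this determinant by $\det(\tilde J^\top\tilde J+\mu)$. For every $\beta>0$, Cauchy–Binet gives the unconditional expectation

$$\mathbb E\det(\tilde J^\top\tilde J+\mu)=m!\sum_{i=0}^m\binom mi\frac{\mu^i}{i!}\le m!\,(1+1/\beta)^me^{\mu\beta},$$

where we used $\binom mi\le\beta^i(1+1/\beta)^m$. By Markov's inequality, w.h.p.

$$Z\ge e^{-O(\log^2m)}(1+\beta)^{-m/2}.\tag{7}$$

**Step 2: removing the constant term.** Put $\eta=m^{-22}$. Choose $t\in[1/\beta,4/\beta]$ with $t/s=\beta$, where $s=\xi(t)+\eta^2$. Such a $t$ exists by continuity, and $t\asymp m^{-1/4}$. We search the sphere $\|y\|^2=t$ in $S$.

The function $\|y\|^2$ has norm $\sqrt{2n}$ in the reproducing kernel Hilbert space of $\xi(\langle y,y'\rangle)$. By the Cameron–Martin theorem, adding $v\|y\|^2/t$ to $\mathcal R(x,y)$ changes its law by at most

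$$\|v\|\sqrt{2n}/t=O(m^{-0.05})$$

in total variation. On the sphere, this shift equals $v$. We may therefore assume that on the sphere

$$e^{t/2}c(x+y)=F(y):=Jy+\mathcal R(y),$$

where $\mathcal R$ is centered with covariance $\xi$. The shift changes only the mean of the Jacobian.

Let $\varphi_s$ be the density of $\mathcal N(0,sI_m)$, and define

$$\Lambda_u=\frac{\varphi_{\eta^2}(F(\sqrt tu))}{\varphi_s(\sqrt tJu)},\qquad W=\int_{\mathcal G}\Lambda_u\,d\nu(u).$$

Then $\mathbb E\Lambda_u=1$ and $\mathbb EW=1-o(1)$. We will show that $\mathbb EW^2\le1+o(1)$.

For a pair $u,u'$, write $w'=w(u')$, $q=\langle u,u'\rangle$, $X=\langle w,w'\rangle$ and $\zeta=\xi(tq)/s\in[0,q^2]$. The bivariate Gaussian density gives

$$M(u,u'):=\mathbb E\Lambda_u\Lambda_{u'}=(1-\zeta^2)^{-m/2}\exp\left(\frac{2\zeta X-\zeta^2(\|w\|^2+\|w'\|^2)}{2(1-\zeta^2)}\right).$$

**Step 3: overlaps $|q|\le t$.** On $\mathcal G^2$ we have $\|w\|^2+\|w'\|^2\ge m$. Using $-\log(1-\zeta^2)\le\zeta^2/(1-\zeta^2)$, we obtain

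$$\log M\le2q^2|X|\le\sqrt t\,H,\qquad H:=mtq^2+X^2/m.$$

Take an independent copy $g'$ of $g$. Fix $g'$ with $\|g'\|^2\le2\beta$ and $\|Jg'\|^2\le3m$. Then $\langle g,g'\rangle/\beta$ and $\langle Jg,Jg'\rangle$ are centered Gaussians, with variances at most $2/(\beta\mu)\le C/(mt)$ and $3m$ respectively. The comparison in Step 1 therefore gives

$$\iint_{\mathcal G^2}e^{c_0H}\,d\nu\,d\nu\le m^{O(1)}.$$

By Hölder's inequality, these overlaps contribute at most $m^{O(\sqrt t)}=1+o(1)$ to $\mathbb EW^2$.

**Step 4: overlaps $|q|>t$.** Their contribution is at most

$$Z^{-2}\iint_{|q|>t}\Theta\,d\omega\,d\omega,\qquad \Theta=Me^{-(\|w\|^2+\|w'\|^2)/2}.$$

Define $\Theta$ on the full unit sphere of $\mathbb R^m$ by using $\tilde J$ in place of $J$, with $\beta=t/s$. Since $1-\zeta\ge\eta^2$, the function $\log\Theta$ is $m^{O(1)}$-Lipschitz in $(u,u',t)$.

A tube of width $m^{-C}$ around the sphere of $S$ has measure at least $e^{-O(\log^2m)}$, and its normalized projection onto $S$ has law $\omega$. At the cost of a factor $e^{O(\log^2m)}$, we may thus integrate over all pairs on the full sphere with $|q|>t/2$, and round $t$ to a deterministic grid of polynomial size. The resulting integral no longer involves the adaptive subspace $S$.

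For fixed $t,u,u'$, averaging over the standard matrix $\tilde J$ gives

$$\mathbb E\Theta=(1+\beta)^{-m}(1-\bar\zeta^2)^{-m/2},\qquad \bar\zeta=\frac{\zeta+\beta q}{1+\beta}=\frac{e^{tq}-1}{e^t-1+\eta^2}.$$

Comparing power series yields $|\bar\zeta|\le|q|-\frac t4|q|(1-|q|)$. Hence

$$1-\bar\zeta^2\ge(1-q^2)(1+tq^2/8).$$

Also $1-\bar\zeta^2\ge\eta^2$. The overlap $q$ has density at most $\sqrt m(1-q^2)^{(m-3)/2}$, so the expected integral is at most

$$(1+\beta)^{-m}\,m^{O(1)}e^{-c_0mt^3}.$$

Apply Markov's inequality, a union bound over the grid, and (7). W.h.p. these overlaps contribute at most $\exp(O(\log^2m)-c_0m^{1/4})=o(1)$. Thus $W\to1$ in probability.

**Step 5: conditioning of the Jacobian.** Fix $u\in\mathcal G$, put $y=\sqrt tu$, and tilt the law of the field by $\Lambda_u$. Under the tilted law, $F(y)$ is Gaussian with mean $\eta^2Jy/s$ and covariance at most $\eta^2I$. So $\|c(x+y)\|\le m^{-20}$ w.h.p.

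The tilt depends only on $\mathcal R(y)$. Condition on this value, and use an orthonormal basis adapted to $U$, $S\cap u^\perp$ and $u$. By (3), the entries of $e^{t/2}\nabla c(x+y)$ are independent Gaussians. Their variances are $\xi(t)$ on $U$ and $e^t-1$ on $S\cap u^\perp$.

For the remaining column, expand one component along $u$ as $\sum_{\ell\ge2}g_\ell\tau^\ell/\sqrt{\ell!}$ with standard $g_\ell$. Conditioning also on the $g_\ell$ with $\ell\ge4$ leaves the derivative at $\tau=\sqrt t$ with variance $t^2/(6+2t)$.

All the variances are therefore at least $t^2/8$. By (G3), $\varsigma(\nabla c(x+y))\ge m^{-2}$ with probability $1-O(m^{-1/4})$. These bounds are uniform in $u\in\mathcal G$, so

$$\mathbb E\int_{\mathcal G}\Lambda_u\mathbf 1\{x+\sqrt tu\text{ is not good}\}\,d\nu=o(1).$$

Since $W\to1$ in probability, a good point exists w.h.p. ∎

### A.3 Proof of Theorem 5.3

By Lemma A.4, it suffices to find a nearly good point in $[-0.9,0.9]^d$. We run Algorithm 1 in a uniformly random orthonormal frame. By isotropy, its displacement has a uniform direction and length at most $R_0$. Every coordinate of the displacement is therefore $o(1)$ w.h.p. Noise is handled by averaging, since every accuracy required is inverse-polynomial in $m$ and $1/\epsilon$.

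**(a)** Run Algorithm 1 with $\bar d=m+D$, and keep $4D$ further coordinates in reserve. Lemma A.5 and (4) give $\|v_{T+1}\|\le m^{-23}$.

The reserved columns of the Jacobian form an independent standard $m\times4D$ matrix $G$. Let $E$ be the span of the bottom $D$ eigenvectors of $J_{T+1}J_{T+1}^\top$. By (G1), w.h.p. $\|G\|\le2\sqrt m$ and $\|G^\top p\|\ge\|p\|$ for all $p\in E$.

Let $p$ be a unit vector. If $\|P_{E^\perp}p\|\ge1/(8\sqrt m)$, then Lemma A.3(i) gives $\|J_{T+1}^\top p\|\ge c_0/m$. Otherwise $\|G^\top p\|\ge1/2$. Hence

$$\|c(x_{T+1})\|\le m^{-23},\qquad \varsigma(\nabla c(x_{T+1}))\ge c_0/m.\tag{8}$$

This point is good. We used $m+5D$ coordinates and $O(mT)=O(m\log m)$ evaluations.

**(b)** Take $\bar d=m$, and stop after the last step $j$ with $m\delta_j^2\ge D$. Then $\|e_j\|$ and $b_j$ are both $\tilde O(1/m)$. Take one more step, of radius $m^{-0.66}$.

To analyze this step, apply (5) with $K=J_{j+1}$, $z=\alpha_jb_jg_j$ and $\mu=m^{-1/3}$. Here $z$ is independent of $K$, and $\operatorname{tr}L=O(m^{1/3})$. So w.h.p.

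$$\|Lz\|=\tilde O(m^{-5/6}),\qquad \|h\|=\tilde O(m^{-2/3})\le m^{-0.66}.$$

By (6) and Lemma A.3(ii), $\|e_{j+1}\|=\tilde O(m^{-5/6})$. Then (4) gives

$$\|v_{j+2}\|\le\|e_{j+1}\|+2m^{-0.82}\le m^{-0.8}.$$

Lemma A.6 places a good point within $Cm^{-1/8}$ of $x_{j+2}$.

Estimate the degree-$200$ Taylor polynomial of $c$ at $x_{j+2}$ by finite differences, using $m^{O(1)}$ evaluations. By Lemma A.1, it approximates both $c$ and $\nabla c$ on that ball to within $m^{-22}$. Searching this polynomial on a fine grid finds a nearly good point without further evaluations.

**(c)** We add $5D$ simulated variables and wait for a run in which they end near zero. By adding noise, assume $\sigma\ge1$. Restrict $c$ to $\mathbb R^m$ and define

$$\bar c(x,z)=e^{-\|z\|^2/2}\big(c(x)+c'(x,z)\big),\qquad z\in\mathbb R^{5D}.$$

Here $c'$ is an independent simulated GP with covariance $k(x,x')(e^{\langle z,z'\rangle}-1)$. Then $\bar c$ has the RBF law. Its evaluations can be simulated from those of $c$, with the noise topped up to level $\sigma$.

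*One trial.* Fix $x^0\in\{\pm\frac12\}^m$, and draw $z^0$ uniformly from $B(0,R_0+1)$. Run the procedure leading to (8) on $\bar c$, starting from $(x^0,z^0)$, in a uniformly random frame of $\mathbb R^{m+5D}$. The field seen in this frame is independent of the frame and of $z^0$.

Relative to that field, the true coordinates span a uniformly random $m$-dimensional subspace. An $m\times m$ corner of a uniform orthogonal matrix has the law of $G_1(G^\top G)^{-1/2}$, where $G$ is standard of size $(m+5D)\times m$ and $G_1$ is its top block. By (G1) and (G3), its least singular value is at least $m^{-2.6}$ w.h.p. With (8), this gives $\varsigma(\nabla_x\bar c)\ge2m^{-4}$ at the endpoint.

Conditionally on the run and the frame, the endpoint has $\|z\|\le m^{-23}$ with probability exactly

$$\pi=\big(m^{-23}/(R_0+1)\big)^{5D}=e^{-O(\log^2m)}.$$

In that case, setting $z=0$ gives a good point of $c$ by Lemma A.1.

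End the trial by estimating $c$ and $\nabla c$ at the projected point. Use a test that, except with probability $e^{-c_0m}$, accepts every good point of $[-0.9,0.9]^m$ and only nearly good points of that cube. A trial takes polynomial time and accepts with probability at least $\pi/2$.

*Repetition.* Run $\lceil m/\pi\rceil$ trials with independent internal randomness. Start them from points of $\{\pm\frac12\}^m$ at mutual distance at least $\sqrt m/2$; a greedy choice gives $e^{c_0m}$ such points.

Queries from different trials have covariance at most $e^{-m/10}$, and all observation covariance matrices are at least $I$. Including one trial's data therefore changes each predictive mean and variance of another by at most $m^{O(1)}e^{-m/10}$. This holds whenever all observations are bounded by $m^{O(1)}$, which fails with exponentially small probability.

Each trial makes polynomially many queries, so any two transcripts are within $e^{-c_0m}$ of being independent in total variation. By Chebyshev's inequality, some trial accepts w.h.p. ∎

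**Remark A.7 (Polynomial systems).** The proof of (a) also covers $m$ independent homogeneous Gaussian polynomials with covariance $\langle x,x'\rangle^p$ on the unit sphere of $\mathbb R^{d+1}$, for fixed $p\ge2$. Start with $S_0=x_0^\perp$, scale Jacobians by $p^{-1/2}$, and move to the normalization of $x_j+y_j/\sqrt p$.

Put $\vartheta=1+\delta_j^2/p$. Splitting by degree as in Lemma A.2 gives (4) with $a_j^2=\vartheta^{p-1}-1$ and $b_j^2=\vartheta^p-1-\delta_j^2$, and with an extra factor $\vartheta^{-1/2}\le1$ on $v_{j+1}$. The bounds on $a_j$ and $b_j$ are unchanged, and the extra factor only rescales the candidate step in Lemma A.5. Lemma A.4 is applied in the tangent chart at the final point. Thus $d-C\log d$ such equations can be solved in polynomial time.

### A.4 Proof of Corollary 5.4

If $m<\lfloor d/2\rfloor$, add simulated constraints up to that number for the feasibility stage only. Let $\rho=8d/\epsilon$. Theorem 5.3 gives $x^0\in\mathcal X$ with $\rho\|c(x^0)\|^2\le1$.

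By Lemma A.1, the function $Q=f+\frac\rho2\|c\|^2$ is $L$-smooth on $\mathcal X$ with $L=3\rho d^2$. Moreover, $Q\ge-d$ and $Q(x^0)\le d+\frac12$.

Put $\tau=\sqrt\epsilon/3$. Iterate $x^+=P_{\mathcal X}(x-\hat g/L)$, where $\|\hat g-\nabla Q(x)\|\le\tau/4$. Such estimates cost polynomially many evaluations. With $\Delta=\|x^+-x\|$, smoothness and the optimality of the projection give

$$Q(x^+)\le Q(x)-\tfrac L2\Delta^2+\tfrac\tau4\Delta,\qquad \operatorname{dist}\big(\nabla Q(x^+),-N_{\mathcal X}(x^+)\big)\le2L\Delta+\tfrac\tau4.$$

While $L\Delta\ge\tau$, each step lowers $Q$ by at least $\tau^2/(4L)$. After polynomially many steps, therefore, $L\Delta<\tau$. At the first such step, return $\hat x=x^+$ and $\hat\lambda=\rho c(\hat x)$. The second inequality gives $r_s\le(9\tau/4)^2<\epsilon$, with enough slack to replace $c(\hat x)$ in $\hat\lambda$ by an estimate. The first gives $Q(\hat x)\le d+1$, so $r_f\le(4d+2)/\rho\le\epsilon$. ∎

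### A.5 Proof of Theorem 5.5 and Proposition 5.6

*Theorem 5.5.* Let $m>d$, and suppose that $c$ is $M$-Lipschitz on a fixed ball. A zero in the ball forces $\|c\|\le Mh$ at one of the $O(h^{-d})$ points of an $h$-net. This has probability $O(h^{m-d})$, which vanishes as $h\to0$. A countable union over balls and values of $M$ proves the first claim.

For the second, regard $\hat x$ as query $n+1$. Apply Gram–Schmidt to the queried kernel sections, inserting a new unit vector whenever a section is dependent on the earlier ones. Each orthonormal vector is chosen before its coefficients are observed. The coefficients of $c$ along these vectors therefore form a standard $m\times(n+1)$ matrix $G$. Since $k(\hat x,\hat x)=1$, we have $c(\hat x)=Gw$ for a unit vector $w$. Now apply (G1). ∎

*Proposition 5.6.* By a volume bound, $[-\frac12,\frac12]^d$ contains a $5$-separated set $\{z_i\}_{i\le N}$ with $\log N\ge\frac13d\log d$. Put $u=\sqrt{2\log N}$. Correlations between these points are at most $e^{-12.5}$, so Slepian's inequality gives $\max_ic_1(z_i)\ge(1-10^{-5})u$ w.h.p.

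On $B(z_i,\frac12)$, write

$$c(x)=c_1(z_i)k(x,z_i)\mathbf e_1+R_i(x),$$

where $R_i$ is independent of $c_1(z_i)$. Dudley's bound gives $\mathbb E\sup\|R_i\|=O(\sqrt d)=o(u)$. By Borell–TIS, $\mathbb P(\sup\|R_i\|>u/20)\le e^{-u^2/1000}$.

The probability that some $i$ has both $c_1(z_i)\ge(1-10^{-5})u$ and $\sup\|R_i\|>u/20$ is therefore at most

$$Ne^{-(1-10^{-5})^2u^2/2}e^{-u^2/1000}=o(1).$$

For the maximizing index $i$, every point $x$ on the boundary of the ball then satisfies

$$\|c(x)\|\le e^{-1/8}c_1(z_i)+u/20<\|c(z_i)\|.$$

So $\|c\|^2$ has a positive local maximum in the interior of $\mathcal X$. At that point $\nabla c^\top c=0$ and $c\ne0$, which contradicts (1). ∎
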